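# A Cutoff Proof of the Morrison–Kumar Performance Bounds for Re-entrant Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morrison and Kumar gave linear programs that bound the average number of customers in an open re-entrant line with Poisson arrivals, exponential services and a preemptive buffer priority policy. Their proof of the lower bound relies on a separate result of Kumar and Meyn about the growth of second moments. We give a short, self-contained proof of their theorem in which no moment is estimated. The piecewise quadratic test function is multiplied by a logarithmic cutoff. This makes it bounded, at the price of inflating the cost by a factor arbitrarily close to one, and a telescoping sum finishes the proof. When the constraints are imposed for every non-idling control, the same proof covers randomized and history dependent non-idling policies of the sampled network.

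Keywords: Queueing networks, scheduling, performance bounds, average cost inequality, cutoff functions.

## 1 Introduction

Linear programs for the performance of queueing networks were introduced in [1, 2], using quadratic test functions. In [3], Morrison and Kumar sharpened them by allowing a different quadratic on each face of the state space. Their main result, Theorem 4.1 of [3], states that one linear program bounds the long run average number of customers from above, and another bounds it from below.

The difficulty lies in the lower bound. Summing the average cost inequality for a test function $W$ leaves the term $EW(x(N))/N$, and $W$ need not be bounded above. In [3] the case of an infinite first moment is set aside. The other case is referred to the proof of Theorem 1 of Kumar and Meyn [4], for the fact that a finite first moment forces $E|x(N)|^2/N\to0$. The recent general treatment [5] controls the same term with an auxiliary Lyapunov function for the chain killed at a reference state. Drift inequalities for stationary expectations are developed in [6].

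In this paper we change the test function so that the term is harmless. A cutoff of slope $\epsilon/|x|$, applied to a function of size $|x|^2$, disturbs the drift by $O(\epsilon|x|)$, which is a small multiple of the cost. Since the harmonic series diverges, such a cutoff still reaches zero. This is Lemma 3.1(ii), and it replaces the appeal to [4]. It uses no invariant distribution, return time or ergodic theorem, and it does not distinguish stable from unstable networks.

Cutoffs of this kind are classical in the study of recurrence and of Stokes' theorem on noncompact manifolds, see [7, 8], and we borrow the device from there. We are not aware of an earlier use of it for these bounds. The linear programs, the subdivision of the state space and the telescoping argument for the upper bound are those of [3]. We include them so that the proof is complete.

## 2 Description of the network

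Customers arrive as a Poisson process of rate $\lambda$, pass through buffers $b_1,\dots,b_L$ in order, and then leave. Each buffer belongs to a station, and a station works on at most one customer at a time. Service at $b_i$ is exponential with rate $\mu_i$, and all service and interarrival times are independent.

The state $x\in Z_+^L$ lists the buffer contents, and $|x|:=\sum_i x_i$. A control is a vector $u\in\{0,1\}^L$, where $u_i=1$ means that $b_i$ is being served. It is *admissible* at $x$ if it serves only nonempty buffers, and at most one per station. It is *non-idling* if, in addition, every station with a nonempty buffer is working. A *buffer priority policy* fixes a ranking of the buffers and serves, preemptively, the highest ranked nonempty buffer at each station.

As in [3], we scale time so that $\lambda+\sum_i\mu_i=1$, and work with the uniformized chain $x(n)$ started from an arbitrary fixed state $x(0)$. Let $e_i$ be the $i$th unit vector, with $e_{L+1}:=0$, and put

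$$v_0:=e_1,\qquad v_i:=e_{i+1}-e_i\quad(1\le i\le L).$$

Under the control $u$, the chain moves from $x$ to $x+v_0$ with probability $\lambda$, moves to $x+v_i$ with probability $\mu_iu_i$, and otherwise stays at $x$. Denote these probabilities by $P_{x,y}(u)$. Note that *one transition changes $|x|$ by at most one*.

A *policy* selects an admissible control $u(n)$ from the history up to time $n$, possibly at random. Given that history and $u(n)$, the next state has law $P_{x(n),\cdot}(u(n))$. We call a pair $(x,u)$ *allowed* if the policy may use $u$ in state $x$. The quantity to be bounded is

$$A_N:=\frac1N\sum_{n=0}^{N-1}E|x(n)|.$$

## 3 The average cost inequality

For a function $f$ on $Z_+^L$, define the drift

$$\Delta_uf(x):=\sum_yP_{x,y}(u)f(y)-f(x).$$

Each $x(n)$ takes only finitely many values. So for every $f$ the expectations below are finite, and they telescope:

$$\frac1N\sum_{n=0}^{N-1}E\,\Delta_{u(n)}f(x(n))=\frac{Ef(x(N))-f(x(0))}{N}.\tag{1}$$

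**Lemma 3.1.** *Fix a policy, a real number $J$, and a function $W:Z_+^L\to R$.*

*(i) Suppose that $W$ is bounded below, and that*

$$|x|+\Delta_uW(x)\le J\quad\text{for all allowed }(x,u).\tag{2}$$

*Then $\limsup_{N\to\infty}A_N\le J$.*

*(ii) Suppose that $|W(x)|\le K|x|^2$ for some constant $K$ and all $x\ne0$, and that*

$$|x|+\Delta_uW(x)\ge J\quad\text{for all allowed }(x,u).\tag{3}$$

*Then $\liminf_{N\to\infty}A_N\ge J$.*

**Proof:** For (i), (1) and (2) give $A_N\le J+(W(x(0))-\inf W)/N$.

For (ii), fix $\epsilon>0$ and an integer $m\ge\max(J,1)$. Set

$$\chi(k):=\max\Big(0,\;1-\epsilon\sum_{m<j\le k}\frac1j\Big),\qquad V(x):=\chi(|x|)\,W(x).$$

The harmonic series diverges, so $V$ vanishes outside a finite set and is bounded.

If $x\to y$ is a possible transition, then

$$\big|\chi(|y|)-\chi(|x|)\big|\,|W(y)|\le2\epsilon K|x|.\tag{4}$$

Indeed, the left side is zero unless $\{|x|,|y|\}=\{j-1,j\}$ for some $j>m$. In that case $j\ge2$ and $y\neq0$, so the left side is at most $(\epsilon/j)Kj^2\le2\epsilon K(j-1)\le 2\epsilon K|x|$.

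Hence, by (3) and (4), for every allowed $(x,u)$,

$$\begin{aligned}
\Delta_uV(x)&=\chi(|x|)\,\Delta_uW(x)+\sum_yP_{x,y}(u)\big[\chi(|y|)-\chi(|x|)\big]W(y)\\
&\ge\chi(|x|)\,(J-|x|)-2\epsilon K|x|\\
&\ge J-(1+2\epsilon K)|x|.
\end{aligned}$$

The last step holds because $\chi(|x|)=1$ when $|x|\le J$, and $\chi\le1$ everywhere. Applying (1) to $V$ gives

$$(1+2\epsilon K)A_N\ge J-\frac{2\max|V|}{N}.\tag{5}$$

Let $N\to\infty$, and then $\epsilon\to0$. $\square$

## 4 Buffer priority policies

It remains to read (2) and (3) off the constraints of the linear programs. Define the labels

$$\phi(x):=\min(x,1)\in\{0,1\}^L,\qquad\psi(x):=\min(x,2)\in\{0,1,2\}^L,$$

where the minima are componentwise. For each $\phi\in\{0,1\}^L$ take a scalar $c^\phi$, a vector $p^\phi$ and a symmetric matrix $Q^\phi$, and put

$$W^\phi(x):=c^\phi+p^{\phi T}x+\tfrac12x^TQ^\phi x,\qquad W(x):=W^{\phi(x)}(x).$$

There are finitely many $\phi$, and $|x|\ge1$ for $x\ne0$. So $W$ always satisfies the growth condition of Lemma 3.1(ii).

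Fix a buffer priority policy. Its control $u(x)$ depends only on $\phi(x)$. For $\psi\in\{0,1,2\}^L$, let $u=u(\psi)$ and consider the polynomial

$$\begin{aligned}
F^\psi(x):=\sum_{j=1}^Lx_j&+\lambda\big[W^{\phi(\psi+v_0)}(x+v_0)-W^{\phi(\psi)}(x)\big]\\
&+\sum_{i:u_i=1}\mu_i\big[W^{\phi(\psi+v_i)}(x+v_i)-W^{\phi(\psi)}(x)\big],
\end{aligned}\tag{6}$$

which has degree at most two. Let $d^\psi$, $r^\psi$ and $S^\psi$ be its value, gradient and Hessian at $x=\psi$. These are the coefficients of the same names in [3], and they are written out in the Appendix. Let $D^\psi$ be the diagonal matrix with entry $1$ where $\psi_j=2$, and $0$ elsewhere.

Now take a state $x$, and put $\psi=\psi(x)$ and $z=x-\psi$. Then $z\ge0$ and $z=D^\psi z$. In each coordinate, $x$ and $\psi$ are either equal or both at least $2$, and a move lowers a coordinate by at most one. Therefore $\phi(x)=\phi(\psi)$, and $\phi(x+v_i)=\phi(\psi+v_i)$ for every possible move $v_i$. Consequently

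$$|x|+\Delta_{u(x)}W(x)=F^\psi(x)=d^\psi+r^{\psi T}D^\psi z+\tfrac12z^TD^\psi S^\psi D^\psi z.\tag{7}$$

We expand $W$ in the same way. Let $\bar D^\phi:=\mathrm{diag}(\phi)$, and

$$\bar p^\phi:=\bar D^\phi(p^\phi+Q^\phi\phi),\qquad\bar Q^\phi:=\bar D^\phi Q^\phi\bar D^\phi.$$

With $\phi=\phi(x)$ and $w=x-\phi$, we have $w\ge0$ and $w=\bar D^\phi w$, and so

$$W(x)=W^\phi(\phi)+\bar p^{\phi T}w+\tfrac12w^T\bar Q^\phi w.\tag{8}$$

In the following theorem the decision variables are $J$ and all the $c^\phi,p^\phi,Q^\phi$. Inequalities between vectors or matrices are componentwise.

**Theorem 4.1 (Morrison and Kumar [3, Theorem 4.1]).** *Consider the network of Section 2 under a buffer priority policy, from any initial state.*

*(i) The value of the linear program*

$$\text{Min }J$$

*subject to*

$$J\ge d^\psi,\qquad r^{\psi T}D^\psi\le0,\qquad D^\psi S^\psi D^\psi\le0\qquad\text{for all }\psi,\tag{9}$$

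$$\bar p^\phi\ge0,\qquad\bar Q^\phi\ge0\qquad\text{for all }\phi,\tag{10}$$

*is at least $\limsup_{N\to\infty}A_N$.*

*(ii) The value of the linear program*

$$\text{Max }J$$

*subject to*

$$J\le d^\psi,\qquad r^{\psi T}D^\psi\ge0,\qquad D^\psi S^\psi D^\psi\ge0\qquad\text{for all }\psi,\tag{11}$$

*is at most $\liminf_{N\to\infty}A_N$.*

**Proof:** Take any feasible solution. In (i), (7) and (9) give (2), while (8) and (10) give $W\ge\min_\phi W^\phi(\phi)$. In (ii), (7) and (11) give (3). In each case Lemma 3.1 shows that $J$ is a bound, and we optimize over $J$. $\square$

Theorem 4.4 of [3] replaces the componentwise conditions by weaker nonlinear ones, and it follows from the same two expansions. Recall that a symmetric matrix $M$ is *copositive* if $z^TMz\ge0$ for all $z\in R_+^L$.

**Theorem 4.2 ([3, Theorem 4.4]).** *In the setting of Theorem 4.1, let $s\in\{-1,+1\}$. Suppose that for every $\psi$ we have $s(d^\psi-J)\ge0$, the matrix $sD^\psi S^\psi D^\psi$ is copositive, and*

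$$z^T\big[(d^\psi-J)D^\psi S^\psi D^\psi-\tfrac12D^\psi r^\psi r^{\psi T}D^\psi\big]z\ge0\quad\text{for all }z\in R_+^L\text{ with }s\,r^{\psi T}D^\psi z<0.\tag{12}$$

*(i) Let $s=-1$. Suppose also that each $\bar Q^\phi$ is copositive, and that $\bar p^{\phi T}w>0$ whenever $w\in R_+^L$, $\bar D^\phi w\ne0$ and $w^T\bar Q^\phi w=0$. Then $\limsup_{N\to\infty}A_N\le J$.*

*(ii) Let $s=+1$. Then $\liminf_{N\to\infty}A_N\ge J$.*

The proviso $\bar D^\phi w\neq0$ is not written in [3]. It only weakens the hypothesis, which would otherwise fail at $w=0$.

**Proof:** In (7), put $\alpha=s(d^\psi-J)$, $\beta=s\,r^{\psi T}D^\psi z$ and $\gamma=s\,z^TD^\psi S^\psi D^\psi z$, so that $\alpha,\gamma\ge0$. We claim that $\alpha+\beta+\gamma/2\ge0$. This is clear if $\beta\ge0$. If $\beta<0$, then (12) says that $2\alpha\gamma\ge\beta^2$, and so $\alpha+\gamma/2\ge\sqrt{2\alpha\gamma}\ge-\beta$. The claim is (2) when $s=-1$ and (3) when $s=+1$.

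To apply Lemma 3.1, it remains to check in (i) that $W$ is bounded below. The form $w^T\bar Q^\phi w$ is positive on the compact set

$$\{w\in R_+^L:\ w=\bar D^\phi w,\ |w|=1,\ \bar p^{\phi T}w\le0\},$$

so it is at least some $\delta>0$ there. In (8), $W(x)-W^\phi(\phi)$ is therefore nonnegative if $\bar p^{\phi T}w\ge0$. Otherwise it is at least $\delta|w|^2/2-\|\bar p^\phi\|_\infty|w|$, which is bounded below. $\square$

## 5 Bounds for all non-idling policies

Lemma 3.1 does not require the policy to be stationary, because $V$ does not depend on the control. The set of non-idling controls at $x$ depends only on $\phi(x)$. So we may form (6), and hence $d^\psi,r^\psi,S^\psi$, for each non-idling control $u$ at $\psi$, as proposed in Section 5 of [3].

**Theorem 5.1.** *Impose (9), respectively (11), for every $\psi$ and every non-idling control at $\psi$, and retain (10) in part (i). Then the bounds of Theorem 4.1 hold for every policy of Section 2 that uses only non-idling controls, including randomized and history dependent ones.*

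**Proof:** The identity (7) holds for each such control, with the corresponding coefficients. So (2), respectively (3), holds for all allowed pairs, and Lemma 3.1 applies as before. $\square$

## 6 A finite horizon bound

The inequality (5) is explicit, so it also shows how fast the lower bound takes effect.

**Corollary 6.1.** *Under the hypotheses of Lemma 3.1(ii), let $m\ge\max(J,1)$ be an integer, and let $B:=|W(0)|+K(m+1)^2$. Then, for every initial state and every $N\ge2$,*

$$A_N\ge J-\frac{8Km}{\ln N}-\frac{2B}{\sqrt N}.$$

**Proof:** For $k\ge m$ we have $\sum_{m<j\le k}1/j\ge\ln\frac{k+1}{m+1}$. Hence $V(x)=0$ when $|x|\ge(m+1)\exp(1/\epsilon)$, and $\max|V|\le B\exp(2/\epsilon)$. Take $\epsilon=4/\ln N$, so that $\max|V|\le B\sqrt N$. If $A_N\ge m$, there is nothing to prove. Otherwise (5) gives $A_N\ge J-2\epsilon Km-2B/\sqrt N$. $\square$

## 7 Concluding remarks

The passage from the average cost inequality to the lower bound uses only two features of the problem. The population changes by at most one in a step, and the test function grows at most quadratically. The behavior of $W$ across faces plays no role, although $W$ may jump there by an amount of order $|x|^2$. Lemma 3.1(ii) therefore applies equally to other test functions of quadratic growth, such as the piecewise quadratics that [3] associates with linear switching curves.

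## Appendix: The coefficients $d^\psi$, $r^\psi$ and $S^\psi$

Fix $\psi$ and the control $u$ used there. Let $I:=\{0\}\cup\{i:u_i=1\}$ and $\mu_0:=\lambda$. Write $\phi:=\phi(\psi)$, $\phi^i:=\phi(\psi+v_i)$ for $i\in I$, and $e:=(1,\dots,1)^T$. Evaluating (6) and its first two derivatives at $\psi$ gives

$$\begin{aligned}
d^\psi&=e^T\psi+\sum_{i\in I}\mu_i\big[W^{\phi^i}(\psi+v_i)-W^\phi(\psi)\big],\\
r^\psi&=e+\sum_{i\in I}\mu_i\big[p^{\phi^i}+Q^{\phi^i}(\psi+v_i)-p^\phi-Q^\phi\psi\big],\\
S^\psi&=\sum_{i\in I}\mu_i\big[Q^{\phi^i}-Q^\phi\big].
\end{aligned}$$

Each is affine in the decision variables. Expanding the quadratics in $d^\psi$ recovers the formulas of Appendix A.2 of [3].
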